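# Incremental EM Can Extinguish a Mixture Component That the Likelihood Would Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunawardana and Byrne (2005) proved that cyclic incremental EM retains the stationarity guarantee of batch EM when the M step is unique and the model is positive on a compact parameter set. We show that this agreement can break down for a mixture of two unit-covariance Gaussians with free means and an unconstrained weight. We give data sets in the plane, with as few as four points, and an open set of initial parameters from which batch EM converges to a global maximum. From the same parameters, cyclic incremental EM drives one weight to zero, and every accumulation point violates the Karush–Kuhn–Tucker (KKT) conditions. With two blocks, every incremental update lowers the likelihood. The failure survives perturbation of the data. With probability tending to one it also occurs on samples from any univariate two-component mixture in the model, for a suitable order of the data and an open set of initial statistics. In contrast, for this model all accumulation points of batch EM are KKT points, and under random sampling of blocks at least one is, almost surely. A separate smooth discrete model shows that uniqueness of the M step cannot be dropped even for interior accumulation points.

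**Keywords:** EM, incremental EM, Gaussian mixtures, convergence, counterexamples

## 1. Introduction

Incremental EM (Neal and Hinton, 1998) stores posterior statistics for each block of the training data and re-estimates the model whenever one block is refreshed. Like batch EM (Dempster et al., 1977), it never lowers the free energy. It can lower the likelihood (Byrne and Gunawardana, 2000), so the convergence analysis of Wu (1983) does not cover it.

Gunawardana and Byrne (2005, Proposition 6 and Corollary 4) supplied an analysis that does. They consider a discrete model that is positive and continuous on a compact parameter set and has a unique M step. They show that accumulation points of cyclic incremental EM are EM fixed points, and that the interior ones are stationary points of the likelihood. They name Gaussian mixtures as a case in which the M step is unique. The later finite-time bounds for randomized variants by Karimi et al. (2019) and Fort et al. (2021) also assume a unique M step, together with Lipschitz conditions. For Gaussian mixtures, Karimi et al. obtain these by adding a penalty.

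These theorems do not describe an unpenalized mixture in which a weight tends to zero. There the M step is unique at every iteration, but not in the limit. What is known about batch EM suggests that this is harmless. Chrétien and Hero (2008) give conditions under which its boundary accumulation points satisfy the KKT conditions. Zhang et al. (2019) show that population EM for two Gaussians generically escapes from a nearly vanished component at an exponential rate. Balanov and Bendory (2026) show that population EM for well-specified univariate Gaussian location mixtures converges to the true density from every start with positive weights and distinct means.

We show that it is not harmless for incremental EM. A component can die at a geometric rate even though, at every accumulation point, giving it weight would raise the likelihood. We call this *spurious collapse*. The mean of the dying component oscillates, and each cluster is visited only while that mean points away from it.

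The closest earlier construction is that of Powell (1973), who designed functions on which exact cyclic coordinate minimization approaches a loop of non-stationary points. The idea of cycling among solutions that tie in the limit is his. In our setting the tie is supplied by a standard model, because a component of weight zero can have any mean, and so no perturbation of the data removes it. Other known failures are of a different kind. Jin et al. (2016) exhibit bad local maxima that trap batch EM. Vaida (2005) describes cycles of batch EM among stationary points. Assylbekov (2026) shows that a mini-batch variant of k-means can end at a worse fixed point than the batch algorithm. We know of no earlier example in which exact incremental EM has no KKT accumulation point.

In Section 2 we set up the model, and in Section 3 we give checkable conditions for spurious collapse. In Section 4 we use them to separate incremental EM from batch EM under the usual initialization. In Section 5 we treat well-specified samples, with an adversarial order and adversarial initial statistics. In Section 6 we show that batch updates, random sampling of blocks, or a sufficiently good start each exclude spurious collapse. In Section 7 we give the interior counterexample, and we conclude in Section 8.

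## 2. Incremental EM and Vanishing Components

We first write incremental EM as an iteration on the stored responsibilities, and then examine this iteration near a zero weight.

### 2.1 Incremental EM as Free Energy Ascent

Let $\varphi$ be the standard normal density on $\mathbb R^q$. The model is

$$p(y;\theta)=(1-\pi)\varphi(y-\nu)+\pi\varphi(y-\mu),\qquad \theta=(\pi,\nu,\mu)\in[0,1]\times\mathbb R^q\times\mathbb R^q .$$

The log likelihood of the observations $y_1,\dots,y_N$ is $L(\theta)=\sum_i\log p(y_i;\theta)$. All algorithms below commute with translations, so we assume $\sum_i y_i=0$. The best single Gaussian then has log likelihood $L_0=\sum_i\log\varphi(y_i)$. We set $R=\max(1,\max_i|y_i|)$.

The posterior responsibilities are $\tau_i(\theta)=\pi\varphi(y_i-\mu)/p(y_i;\theta)$. A *state* is a vector $w\in(0,1)^N$ of stored responsibilities, and we write $W=\sum_iw_i$. Let $H$ and $\mathrm{kl}$ denote binary entropy and binary divergence. The free energy of Neal and Hinton (1998) is

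$$
\begin{aligned}
J(w,\theta)&=\sum_i\Big[w_i\log\big(\pi\varphi(y_i-\mu)\big)+(1-w_i)\log\big((1-\pi)\varphi(y_i-\nu)\big)+H(w_i)\Big]\\
&=L(\theta)-\sum_i\mathrm{kl}\big(w_i\,\|\,\tau_i(\theta)\big).
\end{aligned}\tag{1}
$$

It corresponds to the negative of the divergence used by Gunawardana and Byrne. The M step returns its unique maximizer $\theta(w)$, given by

$$\pi=\frac WN,\qquad \mu=\frac1W\sum_iw_iy_i,\qquad \nu=-\frac{\pi}{1-\pi}\,\mu .$$

Put $T(w)=\tau(\theta(w))$. *Updating* a block $B\subseteq\{1,\dots,N\}$ replaces $w_i$ by $T_i(w)$ for $i\in B$. Batch EM updates all indices at once. Cyclic incremental EM updates the blocks of a fixed partition in a fixed order. We write $w^{(t)}$ for the state after $t$ updates and $\theta^{(t)}=\theta(w^{(t)})$.

A *standard start* takes $w^{(0)}=\tau(\theta^{\rm init})$ for some initial parameter with $0<\pi<1$. The theorem of Gunawardana and Byrne allows any initial state.

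Substituting $\theta(w)$ into (1) gives

$$F(w):=J(w,\theta(w))=L_0+\frac{N\,\big|\sum_iw_iy_i\big|^2}{2W(N-W)}+\sum_iH(w_i)-NH(W/N).\tag{2}$$

This function extends continuously to $[0,1]^N$, with value $L_0$ when $W\in\{0,N\}$. If $w'$ results from updating $B$, then by (1),

$$F(w')\ge J(w',\theta(w))=F(w)+\sum_{i\in B}\mathrm{kl}\big(w_i\,\|\,T_i(w)\big).\tag{3}$$

### 2.2 The Iteration Near a Zero Weight

Define

$$r(y;\mu)=\frac{\varphi(y-\mu)}{\varphi(y)}=e^{\mu\cdot y-|\mu|^2/2},\qquad d(\mu)=\frac1N\sum_ir(y_i;\mu).$$

Then $\partial_\pi L(0,0,\mu)=N(d(\mu)-1)$, which is the gradient function of Lindsay (1983).

A parameter is a *KKT point* if the gradients of $L$ in both means vanish and $\partial_\pi L$ is zero for $0<\pi<1$, nonpositive for $\pi=0$, or nonnegative for $\pi=1$. At $(0,0,\mu)$ the gradients in the means vanish, so this is a KKT point exactly when $d(\mu)\le1$.

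In every state $|\mu|\le R$, and $\nu=O(W)$ as $W\to0$. Therefore

$$p(y_i;\theta(w))/\varphi(y_i)=1+\nu\cdot y_i+\pi\big(r(y_i;\mu)-1\big)+O(W^2).$$

Using $\sum_iy_i=0$, we obtain

$$T_i(w)=\frac WN\,r(y_i;\mu)\,\big(1+O(W)\big),\tag{4}$$

$$L(\theta(w))=L_0+W\big(d(\mu)-1\big)+O(W^2).\tag{5}$$

The constants depend only on $N$ and an upper bound for $R$. By (4), a batch update multiplies a small weight by about $d(\mu)$. This is the escape mechanism studied by Zhang et al. (2019), and we are interested in runs that defeat it.

**Definition 1** *A run undergoes spurious collapse if $\pi^{(t)}\to0$ and $\liminf_t d(\mu^{(t)})>1$.*

In such a run $L(\theta^{(t)})\to L_0$, and every accumulation point has the form $(0,0,\mu)$ with $\partial_\pi L>0$. None is a KKT point. These points are still EM fixed points in the trivial sense that a zero weight stays zero, and their density can also be represented by a stationary point with two equal means. However, (5) shows that the run approaches this density from strictly higher likelihood, which batch EM cannot do.

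## 3. Spurious Collapse

We first describe the mechanism informally, and then state the theorem that makes it precise.

**Example 1** *Take the following $100$ observations on the line, and update them one at a time in the order shown:*

$$\underbrace{25,\dots,25}_{49},\ -1,\ \underbrace{-25,\dots,-25}_{49},\ 1 .$$

*Suppose that $W$ is small, that most of it is stored on the observation $-1$, and that nearly all the rest is stored on $1$. Then $\mu$ is negative, so the observations at $25$ receive almost no responsibility when they are updated.*

*Updating $-1$ now reduces its responsibility so much that the stale responsibility of $1$ dominates. The mean turns positive just before the observations at $-25$ are updated, and they too receive almost nothing. Updating $1$ restores the original picture with a smaller $W$.*

### 3.1 Trapping Theorem

Split the indices into $I_0=\{1,\dots,k\}$ and $I_1=\{k+1,\dots,N\}$. We call $u_0=y_k$ and $u_1=y_N$ the *decoys*, and the other observations *ordinary*.

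A partition is *admissible* if its blocks consist of consecutive indices and each lies within $I_0$ or within $I_1$. Blocks are visited from left to right. Both $\{I_0,I_1\}$ and the partition into singletons are admissible. A *half-pass* is a sweep through $I_0$ or through $I_1$.

For $j\in\{0,1\}$ and $s>0$, define

$$v_j(s)=\frac{u_j+s\,u_{1-j}}{1+s},$$

$$h_j(s)=\frac{1+s}{N}\,r\big(u_j;v_j(s)\big)=\frac{1+s}{N}\exp\left(\frac{|u_j|^2}{2}-\frac{|u_0-u_1|^2s^2}{2(1+s)^2}\right).\tag{6}$$

Note that $h_j(s)/s$ is decreasing. Given $0<\alpha<\beta<1$, put

$$\gamma_i=\max_{s\in[\alpha,\beta]}\exp\big(v_j(s)\cdot(y_i-u_j)\big)\qquad\text{for ordinary }i\in I_j,$$

and let $\gamma$ be the sum of $\gamma_i$ over all ordinary indices. Let $K_j$ be the closed $4R\gamma$-neighborhood of the segment $v_j([\alpha,\beta])$.

Write $a_0=w_k$ and $a_1=w_N$ for the stored responsibilities of the decoys. Let $\mathcal T_j(\varepsilon)$ be the set of states satisfying

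$$a_j\le\varepsilon,\qquad \alpha\le a_{1-j}/a_j\le\beta,\qquad w_i\le2\gamma_i\,a_l\quad\text{for }l\in\{0,1\}\text{ and all ordinary }i\in I_l .$$

This set has nonempty interior.

**Theorem 2 (Trapping Theorem)** *Suppose that for some $\delta\in(0,1/3]$:*

1. *$e^{\delta}h_j(\alpha)<\alpha\beta<e^{-\delta}h_j(\beta)$ for $j=0,1$;*
2. *$10R^2\gamma<\delta$;*
3. *$d>1$ on $K_0\cup K_1$.*

*Then for all sufficiently small $\varepsilon>0$, every admissible partition and every $w^{(0)}\in\mathcal T_0(\varepsilon)$, cyclic incremental EM undergoes spurious collapse. Before each update within $I_j$, the state lies in $\mathcal T_j(\varepsilon)$ and $\mu\in K_j$. Once $l$ half-passes are complete, $W\le3\varepsilon\beta^l$. Moreover, $L(\theta^{(t)})>L_0$ for every $t$.*

**Proof** Let $w\in\mathcal T_j(\varepsilon)$, and put $a=a_j$ and $s=a_{1-j}/a$. The ordinary responsibilities sum to at most $2\gamma a$. Hence $W\le3a$, and

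$$0\le\log\frac{W}{a(1+s)}\le2\gamma,\qquad |\mu-v_j(s)|\le\frac{2R\cdot2\gamma a}{W}\le4R\gamma .$$

In particular $\mu\in K_j$.

The function $\log r(y_i;\cdot)$ is $2R$-Lipschitz on the ball of radius $R$. Replacing $W$ by $a(1+s)$ and $\mu$ by $v_j(s)$ therefore changes $\log(Wr(y_i;\mu))$ by at most $2\gamma+8R^2\gamma\le10R^2\gamma$. By (4) and condition 2, for small enough $\varepsilon$,

$$e^{-\delta}\le\frac{N\,T_i(w)}{a(1+s)\,r(y_i;v_j(s))}\le e^{\delta}\qquad\text{for all }i.$$

Thus an update made from $w$ gives the decoy $u_j$ a value $a'$, and an ordinary $i\in I_j$ a value $w_i'$, with

$$e^{-\delta}a\,h_j(s)\le a'\le e^{\delta}a\,h_j(s),\qquad w_i'\le\gamma_i\,e^{\delta}a\,h_j(s).\tag{7}$$

Since $h_j(s)/s$ is decreasing, condition 1 gives

$$\alpha s\le e^{-\delta}h_j(s)\le e^{\delta}h_j(s)\le\beta s.\tag{8}$$

Now follow a half-pass through $I_j$. Every block before the last contains only ordinary observations. Updating such a block leaves $a$ and $s$ unchanged and, by (7) and (8), produces values $w_i'\le\gamma_ia$. The state therefore remains in $\mathcal T_j(\varepsilon)$, and (7) holds with the same $a$ and $s$ throughout the half-pass.

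The last block updates the decoy. Since $a_{1-j}=sa$, (7) and (8) give $a'/a_{1-j}\in[\alpha,\beta]$. Every ordinary $i\in I_j$ has now been updated, so

$$w_i'\le e^{2\delta}\gamma_ia'\le2\gamma_ia' .$$

The coordinates in $I_{1-j}$ are unchanged, and $a_{1-j}\le\beta a$. The new state lies in $\mathcal T_{1-j}(\beta a)$.

Induction proves the invariance and the bound on $W$. Condition 3 and compactness of $K_0\cup K_1$ give $\inf_td(\mu^{(t)})>1$. The last assertion follows from (5), after reducing $\varepsilon$ if necessary. ■

Conditions 1–3 are strict inequalities between quantities that depend continuously on the data, and the constants in (4) and (5) are locally uniform. The theorem therefore applies to all sufficiently close data sets, after centering, with a common $\varepsilon$.

For Example 1, take $k=50$, $\alpha=0.1$, $\beta=0.182$ and $\delta=0.015$. Then $h_j(\alpha)<0.01785$, $h_j(\beta)>0.01858$ and $\alpha\beta=0.0182$, which gives condition 1. Since $|v_j(s)|\ge0.692$, we have $\gamma\le98e^{-26\cdot0.692}<1.6\times10^{-6}$, which gives condition 2. Finally, $d>10^7$ on $K_0\cup K_1$. So the component dies although, at any late iterate, one batch update would multiply its weight by more than ten million.

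## 4. Collapse from a Standard Start

Theorem 2 begins from prescribed stored statistics. With a second coordinate, an ordinary full E step can produce them.

Fix an integer $m\ge1$ and let $N=2m+2$. For $M>0$, put

$$z_\pm=\left(-\tfrac1{2m},\ \pm M\right),\qquad u_0=\left(\tfrac12,-\tfrac12\right),\qquad u_1=\left(\tfrac12,\tfrac12\right).$$

Let $I_0$ consist of $m$ copies of $z_+$ followed by $u_0$. Let $I_1$ consist of $m$ copies of $z_-$ followed by $u_1$. These data are centered.

**Theorem 3 (Separation from Batch EM)** *For every $m\ge1$ and all sufficiently large $M$, there is a nonempty open set $U$ of parameters such that the following hold for the standard start from any $\theta^{\rm init}\in U$.*

1. *For every admissible partition, cyclic incremental EM undergoes spurious collapse, and $\theta^{(t)}$ does not converge.*
2. *For the partition $\{I_0,I_1\}$, we have $L(\theta^{(t+1)})<L(\theta^{(t)})$ for every $t\ge0$.*
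3. *Batch EM converges to a global maximizer of $L$. As $M\to\infty$,*
$$\max L-L_0=\left(\frac{m(m+1)}{m+2}+o(1)\right)M^2 .$$

*For each $\theta^{\rm init}\in U$, conclusions 1 and 2 persist under all sufficiently small perturbations of the observations.*

**Proof** Constants may depend on $m$, and asymptotic notation refers to $M\to\infty$.

*The trap.* Both functions in (6) equal

$$h(s)=\frac{1+s}N\exp\left(\frac14-\frac{s^2}{2(1+s)^2}\right).$$

We have $h(0)>0$ and $h(1)=2e^{1/8}/N<1$, so $h(s_*)=s_*^2$ for some $s_*\in(0,1)$ independent of $M$. Also

$$(\log h)'(s)=\frac1{1+s}-\frac{s}{(1+s)^3}>0 .$$

Take $\alpha=s_*e^{-1/M^2}$ and $\beta=s_*e^{1/M^2}$. Then $\alpha\beta=h(s_*)$, so condition 1 of Theorem 2 holds with $\delta=c/M^2$ for a small constant $c>0$.

Let $\kappa=(1-s_*)/(2(1+s_*))>0$. For $s\in[\alpha,\beta]$,

$$v_0(s)=(\tfrac12,-\kappa)+O(M^{-2}),\qquad v_1(s)=(\tfrac12,\kappa)+O(M^{-2}).$$

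It follows that $\gamma=O(e^{-\kappa M})$. Since $R=O(M)$, condition 2 holds.

The sets $K_0$ and $K_1$ lie within $O(M^{-2})$ of the two points $(\frac12,\mp\kappa)$, so they are disjoint. By symmetry $d$ takes the same value $d_*$ at these points, and $d_*\ge e^{\kappa M-O(1)}$. Since $\log r(y_i;\cdot)$ has gradient $O(M)$ near them,

$$d(\mu)=d_*\big(1+O(1/M)\big)\qquad\text{on }K_0\cup K_1.\tag{9}$$

This gives condition 3. Choose $\varepsilon$ small enough for Theorem 2, and small enough that the remainder in (5) is at most $W$ in absolute value whenever $W\le3\varepsilon$.

*The start.* Let $U$ be the set of parameters with $0<\pi<1$ whose responsibility vector lies in the interior of $\mathcal T_0(\varepsilon)$. This set is open. To see that it is nonempty, consider

$$\pi=\tfrac12,\qquad \nu=0,\qquad \mu=(\Lambda,\log s_*).$$

The odds $\tau_i/(1-\tau_i)$ equal $r(y_i;\mu)$. As $\Lambda\to\infty$ with $M$ fixed, they all tend to zero. The ratio of the odds of $u_1$ to those of $u_0$ is exactly $s_*$. The ratio of the odds of an ordinary observation to those of either decoy tends to zero, because its first coordinate is smaller. This parameter therefore lies in $U$ for large $\Lambda$.

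Conclusion 1 follows from Theorem 2, since $\mu^{(t)}$ visits each of the disjoint compact sets $K_0$ and $K_1$ infinitely often.

*Decreasing likelihood.* With two blocks, each update is a half-pass. In the notation of the proof of Theorem 2, $W=a(1+s_*+o(1))$ in every state visited, and each update replaces the larger decoy responsibility $a$ by $sa$. Hence $W^{(t+1)}/W^{(t)}=s_*+o(1)$. By (5) and (9),

$$\frac{L(\theta^{(t+1)})-L_0}{L(\theta^{(t)})-L_0}=s_*+o(1),$$

uniformly in $t$. The numerator and denominator are positive and $s_*<1$, which proves conclusion 2.

*Perturbations.* For nearby data, the hypotheses of Theorem 2 hold with the same $\alpha,\beta,\delta$, and $\varepsilon$ can be chosen in common. The vector $\tau(\theta^{\rm init})$ remains in the trap. The bounds just used for $W^{(t+1)}/W^{(t)}$ and for $d$ change by arbitrarily small amounts, uniformly in $t$. Conclusions 1 and 2 therefore persist.

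Conclusion 3 is proved in Appendix A. ■

The loss of log likelihood per observation is thus unbounded, already for $N=4$. A stopping rule based on the change in the likelihood or in the stored statistics would report convergence, since both changes decay geometrically.

## 5. Collapse on Well-Specified Samples

The data of Section 4 were designed for the purpose. We now show that a typical sample from the model contains suitable decoys. Here we choose the order and the initial state, and we do not claim that the start is standard.

**Theorem 4** *Let the observations be independent draws from a fixed mixture of two unit-variance Gaussians on the line, with positive weights and distinct means. There is a constant $c>0$ such that, with probability tending to one as $N\to\infty$, both of the following hold.*

1. *There are an ordering of the sample, a split $I_0,I_1$, and a nonempty open set of initial states from which cyclic incremental EM undergoes spurious collapse for every admissible partition.*
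2. *$\sup L-L_0\ge cN$.*

**Proof** Translate the population to have mean zero, so that one component mean is positive and the other negative. Put $b=\sqrt{\frac32\log N}$. For some constant $c_1>0$, the following hold with probability tending to one:

- the sample mean is at most $N^{-1/3}$ in absolute value, and all observations lie in $[-2b,2b]$;
- each of $-b$ and $b$ has an observation within distance $N^{-1/5}$;
- each of $[-b-1/b,-b]$ and $[b,b+1/b]$ contains at least $Ne^{-b^2/2+c_1b}$ observations.

The first statement follows from Chebyshev's inequality and the Gaussian tail bound. For the second, the density near $\pm b$ is $N^{-3/4+o(1)}$, so the expected counts are $N^{1/20+o(1)}$. For the third, let $\mu_+$ be the positive component mean. The expected count in $[b,b+1/b]$ is at least a constant times $Nb^{-1}e^{-b^2/2+b\mu_+}$, which tends to infinity. Chebyshev's inequality applies, and the left interval is treated in the same way.

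Center the sample, and choose decoys $u_0=-b+O(N^{-1/5})$ and $u_1=b+O(N^{-1/5})$. Let $I_0$ consist of the remaining nonnegative observations followed by $u_0$. Let $I_1$ consist of the remaining negative observations followed by $u_1$. Set

$$\rho=e^{b^2/2}/N=N^{-1/4},\qquad \beta=b^{-3},\qquad \alpha=\rho\,e^{\beta/2}/\beta,\qquad \delta=\beta/4 .$$

Then $\alpha=o(\beta)$. By (6), uniformly for $0<s\le\beta$,

$$\log\big(h_j(s)/\rho\big)=s+O(b^2s^2)+O(bN^{-1/5})=s+o(\beta).$$

Since $\log(\alpha\beta/\rho)=\beta/2$, condition 1 of Theorem 2 holds.

For $s\in[\alpha,\beta]$ we have $v_j(s)=u_j+O(b^{-2})$. For ordinary $i\in I_j$ we have $v_j(s)y_i\le0$, so $\gamma_i\le e^{-b^2+o(1)}$. Thus $\gamma=O(N^{-1/2})$. Since $R\le3b$, condition 2 holds.

Every $\mu\in K_0\cup K_1$ is within $O(b^{-2})$ of $-b$ or $b$. Each observation from the corresponding interval of length $1/b$ satisfies, after centering,

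$$r(y;\mu)=e^{y^2/2-(y-\mu)^2/2}\ge e^{b^2/2-o(1)}.$$

Hence $d(\mu)\ge e^{c_1b-o(1)}>1$, which is condition 3. Theorem 2 gives conclusion 1.

Finally, by the law of large numbers, the value of $(L-L_0)/N$ at the true parameter converges to the divergence of the true density from $\varphi$. This divergence is positive, which gives conclusion 2. ■

## 6. Schedules and Starts That Prevent Spurious Collapse

The failure needs both the schedule and an initial free energy no better than that of a single Gaussian. Part 1 of the next theorem is in the spirit of Chrétien and Hero (2008), and part 3 is the conclusion of Gunawardana and Byrne (2005) for this model. We include their short proofs so that all three schedules are compared under the same assumptions.

**Theorem 5** *Consider the model of Section 2 with arbitrary data and an arbitrary initial state.*

1. *For batch EM, every accumulation point of $\theta^{(t)}$ is a KKT point.*
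2. *Fix a partition into $n$ blocks. Suppose that at each step every block has conditional probability at least $p_0>0$ of being updated, given the past. Then almost surely at least one accumulation point is a KKT point.*
3. *For cyclic incremental EM with $F(w^{(0)})>L_0$, every accumulation point is an interior stationary point.*

**Proof** The parameters stay in a compact set, and $F$ is bounded. By (3) and Pinsker's inequality, $w^{(t+1)}-w^{(t)}\to0$ under every schedule. We claim that in all three cases

$$T(w^{(t)})-w^{(t)}\to0,\tag{10}$$

almost surely in case 2.

In case 1 this is immediate. In case 2, the conditional expected gain in $F$ is at least $2p_0|T(w^{(t)})-w^{(t)}|^2$, so these squares are almost surely summable. In case 3, the bound $F\ge F(w^{(0)})>L_0$ keeps $W$ away from $0$ and $N$. The map $T$ is uniformly continuous on that region, and each coordinate is updated once per pass, so (10) follows from the vanishing increments.

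By (10), an accumulation point $\theta^*$ with $0<\pi^*<1$ maximizes $J(\tau(\theta^*),\cdot)$. By (1), this function lies below $L$ and touches it at $\theta^*$. Hence $\nabla L(\theta^*)=0$. This proves part 3, and leaves only boundary points in parts 1 and 2. By exchanging the labels, it suffices to treat $\pi^*=0$.

For part 1, let $(0,0,\mu^*)$ be an accumulation point. The likelihood is nondecreasing under batch EM, so $L(\theta^{(t)})\le L_0$ for all $t$. Dividing (5) by $W$ and passing to the limit along the subsequence gives $d(\mu^*)\le1$.

For part 2, call an update *greedy* if it uses the first block that maximizes $\sum_{i\in B}(T_i(w)-w_i)$. Given the past, the next $l$ updates are all greedy with probability at least $p_0^l$. Almost surely, therefore, for every $l$ there are infinitely many stretches of $l$ consecutive greedy updates.

Consider a run with this property and with (10), and suppose that it has no KKT accumulation point. Then $\pi^{(t)}$ accumulates only at $0$ or $1$. Its increments vanish, so it converges, say to $0$. It follows that $F(w^{(t)})$ increases to $L_0$, and compactness gives $\liminf_td(\mu^{(t)})>1$. By (4), there are $\zeta>0$ and $C\ge1$ such that at all late times

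$$(1+\zeta)W\le\sum_iT_i(w)\le CW .$$

A greedy update of a block $B$ then increases $W$ by at least $\zeta W/n$. We use (3), the inequality $\mathrm{kl}(x\|x')\ge(\sqrt x-\sqrt{x'})^2$, and the Euclidean triangle inequality. They show that the update increases $F$ by at least

$$\Bigg(\sqrt{\sum_{i\in B}T_i(w)}-\sqrt{\sum_{i\in B}w_i}\Bigg)^2\ge\frac{(\zeta W/n)^2}{4CW}=\frac{\zeta^2}{4Cn^2}\,W .$$

On the other hand, $\sum_iH(w_i)\ge W\log(1/W)$ and $NH(W/N)\le W\log(N/W)+W$. So (2) gives

$$F(w)\ge L_0-(1+\log N)\,W.\tag{11}$$

Since $W$ increases along a greedy stretch, a late stretch of length greater than $4Cn^2(1+\log N)/\zeta^2$ raises $F$ above $L_0$. This is a contradiction. ■

The threshold in part 3 cannot be lowered. By (11), every state in $\mathcal T_0(\varepsilon)$ has $F\ge L_0-3\varepsilon(1+\log N)$, and $\varepsilon$ can be arbitrarily small. For a standard start, $L(\theta^{\rm init})>L_0$ is a sufficient condition for part 3.

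## 7. Non-Stationary Accumulation Points in the Interior

In a collapsing mixture, positivity of the model and uniqueness of the M step both fail in the limit. We now show that the loss of uniqueness alone can produce accumulation points that are not even EM fixed points.

**Proposition 6** *There is a smooth, strictly positive model for two independent three-valued variables, with parameter set $[-2,2]^2$, that has the following property. For an open set of standard starts, every M step performed by cyclic incremental EM has a unique solution, yet the parameters have exactly two accumulation points, both interior and non-stationary. The limit of the log likelihood is strictly greater than the limit of the free energy.*

**Proof** Let $\theta_a=(0,-1)$ and $\theta_b=(-1,0)$. Choose a smooth function $V$ on $[-2,2]^2$ with

$$V(\theta)\ge\tfrac12\min\big(|\theta-\theta_a|^2,\ |\theta-\theta_b|^2\big),$$

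and with equality within distance $1/2$ of either point. Such a function exists: the right side is smooth off the diagonal, which is at distance $1/\sqrt2$ from both points, so a cutoff can join it to a large constant.

For $i=1,2$, let $X^{(i)}$ take the values $\pm1$ with probabilities

$$\tfrac1{10}\exp\big(-V(\theta)/2\pm\theta_i/2\big),$$

and the value $0$ with the remaining probability, which is positive. We observe $|X^{(1)}|=|X^{(2)}|=1$. Each variable forms one block.

Write $\frac12+x_i$ for the stored probability that $X^{(i)}=1$. Updating block $i$ sets $x_i=g(\theta_i)$, where $g(z)=\frac12\tanh(z/2)$. The free energy and log likelihood are

$$J=-2\log10-V(\theta)+x\cdot\theta+\sum_iH(\tfrac12+x_i),\qquad L=-2\log5-V(\theta)+\sum_i\log\cosh(\theta_i/2).$$

The function $x\cdot\theta-\frac12|\theta-\theta_a|^2$ has maximum $\frac12|x|^2-x_2$, attained only at $\theta_a+x$. The corresponding function for $\theta_b$ has maximum $\frac12|x|^2-x_1$, attained only at $\theta_b+x$. For $|x|\le1/2$, the M step therefore has the unique solution

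$$\theta=(x_1,\ x_2-1)\ \text{ if }x_1>x_2,\qquad \theta=(x_1-1,\ x_2)\ \text{ if }x_2>x_1 .$$

Start with $0<g(x_1)<x_2<x_1<1/4$. This holds for the standard start from every parameter near $(1,\frac12)$. The first update replaces $x_1$ by $g(x_1)$. Since $g$ is increasing, $g(x_2)<g(x_1)<x_2$, so the same inequalities now hold with the coordinates exchanged. The second update replaces $x_2$ by $g(x_2)$, and the pattern repeats.

As $0<g(z)\le z/4$ for $z>0$, we have $x\to0$. The parameters thus approach $\theta_a$ and $\theta_b$ alternately. At these points

$$\nabla L(\theta_a)=(0,g(-1))\ne0,\qquad \nabla L(\theta_b)=(g(-1),0)\ne0 .$$

Finally, $J\to-2\log5$, whereas $L\to-2\log5+\log\cosh(1/2)$. ■

This model satisfies assumptions (Q1)–(Q3) of Gunawardana and Byrne (2005), and its parameter set is compact. Their analysis of batch EM, which needs no uniqueness, applies to it. For incremental EM, both conclusions of their Corollary 4 fail. The uniqueness hypothesis of their Proposition 6 therefore cannot be removed, nor weakened to uniqueness along the run.

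## 8. Conclusion

For a mixture of two unit-covariance Gaussians, the KKT guarantee depends on the schedule. Under batch EM every accumulation point is a KKT point. Under random sampling of blocks at least one is, almost surely. Under cyclic updates there may be none, on an open set of data and initial parameters, and the likelihood may fall at every update. The regularity assumptions in existing analyses of incremental EM thus exclude a failure that batch EM does not have in this model.

Our constructions use adversarial orders and starts, and we have not estimated how often collapse occurs in practice. We also leave open whether reshuffling the blocks at every pass prevents it, and whether random sampling makes every accumulation point a KKT point.

## Appendix A. Batch EM Reaches a Global Maximum in Theorem 3

Let $e=(0,-1)$. Then $y_i=\sigma_iMe+O(1)$, where $\sigma_i$ is $1$ on the copies of $z_-$, $0$ on the decoys and $-1$ on the copies of $z_+$. Let $\chi$ be the indicator vector of the copies of $z_-$. The formulas for $\theta(w)$ and $T(w)$ extend to all $w\in[0,1]^N$ with $0<W<N$. With $\lambda=W/(N-W)$, we have $\nu=-\lambda\mu$ and

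$$\log\frac{T_i(w)}{1-T_i(w)}=\log\lambda+(1+\lambda)\left(\mu\cdot y_i-\frac{1-\lambda}2|\mu|^2\right).\tag{12}$$

**A contracting neighborhood** Let $\mathcal N=\{w\in[0,1]^N:\|w-\chi\|_\infty\le\eta\}$, where $\eta>0$ is small and depends only on $m$. On $\mathcal N$ we have $\mu=Me+O(\eta M+1)$ and $\lambda=m/(m+2)+O(\eta)$.

For some $c>0$ and all large $M$, the right side of (12) is therefore at least $cM^2$ when $\sigma_i=1$, and at most $-cM^2$ otherwise. Its derivatives in $w$ are $O(M^2)$. Hence $\|T(w)-\chi\|_\infty\le e^{-cM^2}$, and the Jacobian of $T$ is $O(M^2e^{-cM^2})$. So $T$ is a contraction of $\mathcal N$ into itself. Let $w^*$ be its fixed point.

**Batch EM enters the neighborhood** Call a state *aligned* if the copies of $z_-$ share a value $x$ and all other coordinates are at most $e^{-\kappa M/2}x$. The initial state has $\mu=(\frac12,-\kappa)+O(M^{-2})$. By (4), the state after one batch update is aligned.

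In an aligned state,

$$\mu=Me+O(1),\qquad x/4\le\lambda\le m/(m+2)+o(1).$$

The right side of (12) then equals

$$\log\lambda+(1+\lambda)\left(\sigma_i-\frac{1-\lambda}2\right)M^2+O(M).$$

With $A=e^{c'M^2}$ for a suitable $c'>0$, the new odds are at least $\lambda A$ on the copies of $z_-$ and at most $\lambda/A$ elsewhere. The new common value satisfies

$$x'\ge\tfrac12\min(\lambda A,1)\ge\lambda/2 .$$

The other coordinates are thus at most $2x'/A$, so the new state is aligned. Also $x'\ge\min(2x,\frac12)$, so $x\ge\frac12$ after finitely many steps. The next state is within $8/A$ of $\chi$ and lies in $\mathcal N$. Batch EM therefore converges to $\theta(w^*)$.

**The fixed point is a global maximum** By (1), $F(w)\le L(\theta(w))$ and $L(\theta)\le F(\tau(\theta))$. Hence $\max F=\sup L$. Again by (1), a maximizer $w$ of $F$ with $0<W<N$ satisfies $T(w)=w$, and $\theta(w)$ maximizes $L$. It suffices to find a maximizer of $F$ in $\mathcal N$.

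Put $S=\sum_i\sigma_iw_i$ and $Z=\min(W,N-W)$. Both the $y_i$ and the $\sigma_i$ sum to zero, so

$$|S|\le\min(Z,m),\qquad \sum_iw_iy_i=SMe+O(Z).$$

By (2), $(F-L_0)/M^2$ converges uniformly on $[0,1]^N$ to the continuous function

$$G(w)=\frac{NS^2}{2Z(N-Z)},$$

taken to be zero when $Z=0$.

The bound $N\min(Z,m)^2/(2Z(N-Z))$ is strictly increasing for $Z\le m$ and strictly decreasing for $m\le Z\le N/2$. So $G$ has maximum $m(m+1)/(m+2)$, attained exactly when $Z=|S|=m$. The maximizers are $\chi$, the indicator of the copies of $z_+$, and the complements of these two vectors.

For large $M$, every maximizer of $F$ is within $\eta$ of one of these four. The function $F$ is invariant under $w\mapsto\mathbf 1-w$ and under the permutation induced by reflecting the second coordinate. These symmetries act transitively on the four vectors. Hence $F$ has a maximizer in $\mathcal N$, and it must be $w^*$. The uniform convergence also gives the stated value of $\max L-L_0$. ■

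## References

- Z. Assylbekov. Two counterexamples for e-means. arXiv:2611.22065, 2026.
- A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- W. Byrne and A. Gunawardana. Comments on "Efficient training algorithms for HMM's using incremental estimation". *IEEE Transactions on Speech and Audio Processing*, 8(6):751–754, 2000.
- S. Chrétien and A. O. Hero. On EM algorithms and their proximal generalizations. *ESAIM: Probability and Statistics*, 12:308–326, 2008.
- A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38, 1977.
- G. Fort, P. Gach, and E. Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. *Statistics and Computing*, 31, 2021. arXiv:2012.14670.
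- A. Gunawardana and W. Byrne. Convergence theorems for generalized alternating minimization procedures. *Journal of Machine Learning Research*, 6:2049–2073, 2005.
- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems*, 2016.
- B. Karimi, H.-T. Wai, E. Moulines, and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. In *Advances in Neural Information Processing Systems*, 2019.
- B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1):86–94, 1983.
- R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In M. I. Jordan, editor, *Learning in Graphical Models*. Kluwer, 1998.
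- M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.
- F. Vaida. Parameter convergence for EM and MM algorithms. *Statistica Sinica*, 15:831–840, 2005.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 11(1):95–103, 1983.
- G. Zhang, P. Poupart, and G. Trimponias. Comparing EM with GD in mixture models of two components. In *Conference on Uncertainty in Artificial Intelligence*, 2019.
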